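# SGD Can Lose Just One Rank: Limiting Ranks of Two-Layer Linear Networks with Scalar Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Varre, Sagitova and Flammarion showed that gradient noise sends a determinant of the weights of a wide two-layer linear network to zero, so that at least one rank is lost. We ask how much more is lost by SGD itself. We consider square loss, $p$ inputs, one output, sampling with replacement, and step sizes $\eta_0(1+t)^{-\gamma}$ with $0<\gamma\le 1/2$. One hidden direction suffices for this task, and only one survives when the gradient noise has the covariance of label noise.

In contrast, we prove that *every* rank from $1$ to $p$ is the limiting rank on a nonempty open set of datasets. This holds from every full-rank initialization, almost surely on a stability event whose probability tends to one as $\eta_0\to0$. The datasets have ill-conditioned inputs and heteroscedastic residuals. On them the predictor converges to the least squares solution, while each surviving redundant singular value of the first layer ends within a prescribed tolerance of $\sqrt{2+2\sqrt2}\approx2.2$ times the useful one. Collapse to rank one also fails on open sets of datasets whose inputs are arbitrarily close to white.

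## 1 Introduction

A common explanation for the success of SGD is that its noise removes the parts of a network that the task does not need. Two-layer linear networks give a precise test of this explanation. With one output, a first layer of rank one represents every linear predictor, so all other hidden directions are redundant.

Varre et al. [2024] stack the two layers into one matrix, of rank $p+1$ at a generic wide initialization. Its Gram determinant is conserved by gradient flow and decays under diffusion models of SGD. They note that this accounts for only one singular value. They then identify forces that push all redundant singular values towards zero under label noise, and report similar behaviour in experiments with SGD. Theories based on flatness or on noise balance also predict rank one. This leaves a basic question open:

*Beyond the one direction removed by the determinant, how much simplification does SGD guarantee?*

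We show that it guarantees no further loss of rank, and that it can create the redundancy it is expected to remove. Our results concern the discrete algorithm with scalar output and decreasing steps. They hold almost surely on the stability event of Section 3.

- In Section 4, we show that SGD loses at least one rank on generic data, and that each rank $r\in\{1,\dots,p\}$ is its limiting rank on an open set of datasets. On these sets we determine the spectrum of the first layer up to a prescribed tolerance.
- In Section 5, we derive the flow responsible for this. It moves redundant squared singular values monotonically towards $2+2\sqrt2$. A second determinant, of size $p$, makes the conclusion hold from every full-rank initialization.
- In Section 6, we show that an arbitrarily small correlation between inputs can already prevent collapse to rank one.

## 2 Related Work

**Rank collapse by noise.** We take the multiplicative form of the dynamics and the determinant identity from Varre et al. [2024]. Chen et al. [2023] give a local condition under which noise attracts SGD to a simpler subnetwork. Wang and Jacot [2023] prove one-way jumps to lower rank under weight decay. Recent analyses of two-layer linear networks concern injected label noise [Zhang et al., 2026; arXiv:2612.13581]. To our knowledge, it was not known whether small-step SGD with replacement can keep redundant directions in this model when the noise persists and $\sum\eta_t^2=\infty$.

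**Drift along minimizers.** Label noise decreases the trace of the Hessian [Blanc et al., 2020; Damian et al., 2021]. Building on Katzenberger [1991], Li et al. [2022] derive the small-step limit for a general noise covariance on finite horizons of the slow time. Our slow flow is an instance of this type of limit, and the rank-one part of Theorem 4.1 rests on the known decrease of sharpness. It is also known that SGD can have a non-gradient drift and cycle [Chaudhari and Soatto, 2018; Damian et al., 2021]. Our contribution is to solve the long-time problem for such a drift, globally and in every dimension, and to show that it changes the rank.

**Noise balance.** Ziyin et al. [2024] describe equilibria at which the gradient noise of adjacent layers is balanced. A related approach predicts the weights by minimizing the mean squared sample gradient [Smith et al., 2021; Arditi et al., 2026]. In our model both criteria select rank one. Theorem 4.2 shows that SGD with replacement need not approach these points.

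**Stochastic approximation and persistence.** We use the asymptotic pseudotrajectories of Benaïm and Hirsch, as presented in Benaïm [1999]. Testing growth rates against invariant measures is an idea from population dynamics [Schreiber, 2000]. Our change of variables is a matrix version of the perturbed test function method [Kushner and Yin, 2003].

## 3 Linear networks and stochastic gradient descent

**Notation.** Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|$ is the operator norm. Vectors are columns. A prime denotes a time derivative.

**Data.** Let $p\ge2$ and $n\ge2p+1$. The data are $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\le n$. Averaging over them, set
$$H=\mathbb E[xx^\top],\qquad b=H^{-1}\mathbb E[yx],\qquad C=\mathbb E[(y-x\cdot b)^2xx^\top].$$
A dataset is *regular* if its points do not lie in a union of two linear hyperplanes of $\mathbb R^{p+1}$, and $b\neq0$. Regular datasets form an open dense set. By compactness of the sphere, each has $H\succ0$ and a constant $c_0>0$ with
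$$\mathbb E[(y-x\cdot\beta)^2xx^\top]\succeq c_0I\quad\text{for all }\beta.\tag{3.1}$$

**Network.** The weights are $W\in\mathbb R^{p\times l}$ and $a\in\mathbb R^l$, with $l\ge p+1$. The predictor is $\beta=Wa$ and the loss is $\mathcal L=\frac12\mathbb E(y-x\cdot\beta)^2$. We write
$$Z=\begin{bmatrix}W\\a^\top\end{bmatrix},\quad M=WW^\top,\quad\alpha=|a|^2,\quad K=M+\alpha I,\quad\Delta=W^\top W-aa^\top .$$

**Algorithm.** At step $t$, draw a data point $(x,y)$ uniformly and independently, and put $g_t=(y-x\cdot\beta_t)x$. SGD reads
$$Z_{t+1}=(I+\eta_tJ(g_t))Z_t,\qquad J(g)=\begin{bmatrix}0&g\\g^\top&0\end{bmatrix}.$$
Thus $Z_t=G_tZ_0$, with $\det G_t=\prod_{s<t}(1-\eta_s^2|g_s|^2)$.

**Standing assumptions.** The dataset is regular, $Z_0$ has rank $p+1$, and $\eta_t=\eta_0(1+t)^{-\gamma}$ with $0<\gamma\le\frac12$. The *stability event* is
$$\mathcal E=\{\sup_t\|Z_t\|<\infty,\ \text{and }\eta_t|g_t|<1\text{ for all }t\}.$$
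For $\gamma>\frac12$, the determinant would stay away from zero on $\mathcal E$ and no rank would be lost. A run has *limiting rank* $r$ if $\liminf\sigma_r(Z_t)>0$ and $\sigma_{r+1}(Z_t)\to0$.

## 4 The limiting rank of SGD

### 4.1 What holds on every regular dataset

**Theorem 4.1.** *Under the standing assumptions, $\mathbb P(\mathcal E)\to1$ as $\eta_0\to0$. Almost surely on $\mathcal E$, we have $\beta_t\to b$ and $\sigma_{p+1}(Z_t)\to0$. If $C$ is a multiple of $H$, the limiting rank is one.*

The last case is the covariance structure of label noise. In general the theorem leaves $1,\dots,p$ as candidates for the limiting rank. The proof is in Appendix B.

### 4.2 Every rank occurs

Put $m_*=2+2\sqrt2$.

**Theorem 4.2.** *Let $1\le r\le p$ and $\kappa>0$. There is a nonempty open set of regular datasets, with $|b-e_1|<\kappa$, on which the following holds. For every $l$, $Z_0$, $\eta_0$ and $\gamma$ as in Section 3, almost surely on $\mathcal E$, the limiting rank is $r$ and*
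$$\limsup_{t\to\infty}\big\|W_tW_t^\top-\operatorname{diag}(1,\ m_*I_{r-1},\ 0_{p-r})\big\|\le\kappa .$$

The proof is in Appendix C. For $r=p$, exactly one singular value of $Z_t$ vanishes, so the conclusion of the determinant argument cannot be improved for SGD. The first layer then has condition number close to $2.2$ in every dimension. The direction needed for prediction is its *weakest* one.

The theorem also reverses the usual comparison with gradient flow. That flow conserves $\Delta$, so $\sigma_2(W)^2\le\|\Delta\|\le\|Z_0\|^2$ at all times. From a small initialization it therefore stays close to rank one. From the same point, SGD builds $p-1$ redundant features whose size depends neither on the initialization nor on the step size.

Finally, the balance condition of Ziyin et al. [2024] reads $W^\top CW=(\operatorname{tr}C)\,aa^\top$ here. For $r\ge2$ its two sides stay a fixed distance apart.

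**Limitations.** The open sets come from compactness arguments, and we give no bound on their size or on convergence times. We locate the spectrum up to $\kappa$ and do not prove that it converges. Constant step sizes are not covered.

## 5 Mechanism behind the growth of redundant features

**The slow flow.** Once $\beta_t\approx b$, the weights move on the clock $\sum_{s<t}\eta_s^2$. Let $c=\frac12\operatorname{tr}C$. For $K\succ0$, define $F$ by
$$F+F^\top=C,\qquad FKH\text{ is symmetric}.\tag{5.1}$$
The skew part $\Omega$ of $F$ solves $HK\Omega+\Omega KH=\frac12(HKC-CKH)$. The eigenvalues of this operator on skew matrices are $\mu_i+\mu_j$, $i<j$, where the $\mu_i$ are the eigenvalues of $HK$. So $F$ is unique and smooth in $(K,H,C)$ whenever $H\succeq0$ has rank at least $p-1$. If $H\succ0$, then
$$F=HKP,\qquad\text{where }HKP+PKH=C,\quad P\succeq0.\tag{5.2}$$
When $C$ is a multiple of $H$ we get $F=C/2$. The growth of redundant features is due to the skew part.

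Set
$$\lambda=K^{-1}(F+cI)b,\qquad L(K)=\begin{bmatrix}-F&\lambda\\\lambda^\top&-c\end{bmatrix}.$$
We will show that $Z$ follows $Z'=LZ$. After one rank is lost, we can write $a=W^\top\nu$. The state is then a point of
$$\mathcal X=\{(M,\nu):M\succeq0,\ |\nu|\le1,\ M\nu=b\},$$
with $\alpha=b\cdot\nu>0$ and $K=M+\alpha I$. It obeys the *slow flow*
$$M'=AM+MA^\top,\qquad\nu'=\lambda-c\nu-A^\top\nu,\qquad A=\lambda\nu^\top-F.\tag{5.3}$$
The choice of $\lambda$ preserves $M\nu=b$. The Gram matrix $N=\begin{bmatrix}M&b\\b^\top&\alpha\end{bmatrix}$ has the same rank as $M$ and satisfies $N'=LN+NL^\top$. In particular,
$$\alpha'=2\lambda\cdot b-2c\alpha,\qquad(\operatorname{tr}M-\alpha)'=2c\alpha-\operatorname{tr}(CM).\tag{5.4}$$

**A second determinant.** The slow flow preserves the rank of $M$, so we must decide which of its invariant sets SGD can approach. On $\mathcal E$, the leading $p\times p$ minor of $G_t$ is bounded and nonzero. Its logarithm grows at rate $\operatorname{tr}A$, which therefore cannot be positive on average.

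Given a flow and a continuous function $\Gamma$, call a nonempty compact invariant set *admissible* if it is internally chain transitive (Appendix A) and carries an invariant probability $\mu$ with $\int\Gamma\,d\mu\le0$. For the slow flow we take $\Gamma=\operatorname{tr}A$ and consider only subsets of $\mathcal X$.

**Proposition 5.1.** *Almost surely on $\mathcal E$:*

*(a) As $t\to\infty$, uniformly over $t'\ge t$ with $\sum_{t\le i<t'}\eta_i^2$ bounded,*
$$G_{t'}G_t^{-1}=\prod_{t\le i<t'}\big(I+\eta_i^2L(K_i)\big)+o(1),$$
*with later factors on the left.*

*(b) There are $\nu_t$ with $a_t-W_t^\top\nu_t\to0$ such that the limit set $\Lambda$ of $(M_t,\nu_t)$ is admissible.*

**One noisy direction.** Let $q=r-1$ and $D=\operatorname{diag}(1,\dots,p-1)$. Let $u\in\mathbb R^{p-1}$ have $q$ ones followed by zeros. Our datasets have $(H,C,b)$ close to
$$H=\operatorname{diag}(0,D),\qquad C=vv^\top+\varepsilon^2\delta H,\qquad b=e_1,\qquad\text{where }v=(1,\varepsilon u),\tag{5.5}$$
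with $\varepsilon,\delta>0$ small. The signal thus lies in a direction of low variance. The residuals are small except on inputs along $v$, which is slightly tilted away from the signal. These inputs perturb several coordinates at once, but the error in the first coordinate is corrected more slowly. This lag produces the skew part of $F$.

**The reduced flow.** Let $B\succeq0$ be the lower right $(p-1)\times(p-1)$ block of $M$. Define
$$T=(I+B)^{-1},\qquad\psi=2(3I-T)^{-1}u,\qquad d=\tfrac12(I+T)\psi .$$
Let $E$ solve (5.1) with $(I+B,D,dd^\top)$ in place of $(K,H,C)$. The *reduced flow* is
$$B'=R_\delta B+BR_\delta^\top,\qquad R_\delta=\psi\psi^\top T-E-\tfrac\delta2D,\qquad\Gamma=\operatorname{tr}R_\delta.\tag{5.6}$$

**Proposition 5.2.** *Fix $\delta>0$, and let $\Lambda_k$ be admissible for (5.5) with $\varepsilon=\varepsilon_k\to0$. On these sets $B$ is uniformly bounded and $M-\operatorname{diag}(1,B)\to0$ uniformly. Every Hausdorff limit of their projections onto $B$ is admissible for (5.6).*

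The matrix $E$ is complicated, but its skew part does not affect the motion of eigenvalues. If $\zeta$ is a unit eigenvector of $B$ with eigenvalue $m$, then $2\zeta^\top E\zeta=(d\cdot\zeta)^2$. Substitution gives
$$2\zeta^\top R_\delta\zeta=\varphi(m)(u\cdot\zeta)^2-\delta\,\zeta^\top D\zeta,\qquad\varphi(m)=\frac{4+4m-m^2}{(2+3m)^2}.\tag{5.7}$$
The positive root of $\varphi$ is $m_*$. At $\delta=0$, an eigenvalue obeys $m'=m\varphi(m)(u\cdot\zeta)^2$ and so moves towards $m_*$. The skew part of $E$ turns the eigenvectors, and we show that none can remain orthogonal to $u$. One noisy direction therefore sustains all $q$ redundant features.

**Proposition 5.3.** *As $\delta\downarrow0$, the admissible sets of (5.6) converge uniformly to the point $B_*=\operatorname{diag}(m_*I_q,0)$.*

## 6 Generalization to nearly white inputs

We use ill-conditioning to solve the dynamics. The failure of collapse does not depend on it.

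**Theorem 6.1.** *For every $\kappa>0$ there is a nonempty open set of regular datasets with $\|H-I\|<\kappa$ on which, under the standing assumptions, $\limsup_t\sigma_2(W_t)>0$ almost surely on $\mathcal E$.*

The proof, in Appendix D, gives a test that applies to any regular dataset. Put $\alpha_*^2=b^\top Cb/\operatorname{tr}C$ and
$$L_*=L(bb^\top/\alpha_*+\alpha_*I).$$
If $L_*$ has an eigenvalue with positive real part, then collapse to rank one has probability zero on $\mathcal E$.

## 7 Conclusion

For scalar regression with a wide two-layer linear network, stable runs of SGD with slowly decreasing steps lose at least one rank. Any number of lost ranks from $1$ to $p$ occurs on an open set of datasets. Label noise represents one end of this range, and a result that SGD removes all redundant features must use how the noise covariance relates to the input covariance. Determining the limiting rank for arbitrary $(H,C,b)$, and for several outputs, remains open.

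## A Tools

A compact invariant set is *internally chain transitive* (ICT) if, for all $\theta,S>0$, any two of its points are joined within the set by finitely many orbit pieces of duration at least $S$, with jumps smaller than $\theta$. A path $x$ is an *asymptotic pseudotrajectory* of a flow $\Phi$ if $\sup_{0\le s\le S}|x(\tau+s)-\Phi_s(x(\tau))|\to0$ for every $S$. We use three facts from Benaïm [1999].

- **(F1)** The limit set of a precompact asymptotic pseudotrajectory is ICT (Theorem 5.7).
- **(F2)** The flow restricted to an ICT set has no proper attractor (Proposition 5.3).
- **(F3)** For a gradient flow with finitely many critical values, an ICT set consists of critical points with a common value (Proposition 6.4).

We also use the following elementary bound. If $h$ is bounded on $\mathbb R$ and $h'\le c_1-c_2h$ with $c_2>0$, then $h\le c_1/c_2$. This applies along every orbit in a compact invariant set.

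**Lemma A.1.** *Let $\Lambda_k$ be admissible for flows $\Phi^k$ and functions $\Gamma_k$. Let a coordinate projection $\pi$ send all $\Lambda_k$ into one compact set, near which a smooth vector field $V$ and a continuous $\Gamma$ are defined. Suppose $(\pi x)'-V(\pi x)\to0$ and $\Gamma_k(x)-\Gamma(\pi x)\to0$ uniformly on $\Lambda_k$. Then every Hausdorff limit of $\pi\Lambda_k$ is admissible for $(V,\Gamma)$.*

*Proof.* Let $\Phi$ be the flow of $V$. By Gronwall's lemma, $\pi\Phi^k_s-\Phi_s\pi\to0$ uniformly on $\Lambda_k$ for bounded $|s|$. So the limit is invariant. Chains can be taken with pieces of duration in $[S,2S]$. For large $k$, projecting a chain and moving its points to the limit set increases its jumps arbitrarily little. Finally, any weak limit of the projected measures is invariant and satisfies $\int\Gamma\,d\mu\le0$. ∎

**Lemma A.2.** *Let $j\in\{1,2\}$. Let $A_t$ be uniformly bounded adapted matrices, $\xi_t$ martingale differences, and $\rho_t$ matrices known at time $t+1$. Suppose that for all $s<\infty$,*
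$$\|\xi_t\|_{L^s}=O(\eta_t^{(j+1)/2}),\qquad\|\rho_t\|_{L^s}=O(\eta_t^{j+1/2}).$$
*Then almost surely, uniformly over windows with $\sum_{t\le i<t'}\eta_i^j$ bounded,*
$$\prod_{t\le i<t'}(I+\eta_i^jA_i+\xi_i+\rho_i)-\prod_{t\le i<t'}(I+\eta_i^jA_i)\to0 .$$

*Proof.* Let $t_k$ be the first time with $\sum_{i<t_k}\eta_i^j\ge k$, so that $\eta_{t_k}=O(k^{-\gamma})$. Let $U_i$ be the perturbed product started at $t_k$, stopped if its norm exceeds $1+e^{2\sup\|A_t\|}$. By the Burkholder and Minkowski inequalities, the largest partial sum of $(\xi_i+\rho_i)U_i$ over $[t_k,t_{k+1})$ has $L^s$ norm $O(\eta_{t_k}^{1/2})$. Taking $s>2/\gamma$, Borel–Cantelli shows that it tends to zero almost surely.

The discrete Gronwall lemma gives the claim on these windows, and shows that eventually no stopping occurs. A general window is a composition of boundedly many such products and their inverses. ∎

**Lemma A.3.** *If invertible matrices $U_k$ converge to a matrix $U$ of spectral radius greater than one, then $U_k\cdots U_1$ is unbounded.*

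*Proof.* Split $x=x_++x_-$ according to the eigenvalues of $U$ of maximal modulus and the others. In adapted norms, $|Ux_+|\ge\theta_+|x_+|$ and $|Ux_-|\le\theta_-|x_-|$ with $\theta_+>\max(1,\theta_-)$. For large $k$, $U_k$ preserves the cone $|x_-|\le|x_+|$ and expands $|x_+|$ on it by a fixed factor greater than one. By invertibility, the earlier factors send some nonzero vector into this cone. ∎

## B Proofs of Theorem 4.1 and Proposition 5.1

We drop the index $t$ and write $+$ for $t+1$. Direct expansion gives
$$\beta_+=\beta+\eta Kg+\eta^2(g\cdot\beta)g,\qquad\Delta_+=\Delta+\eta^2(|g|^2aa^\top-W^\top gg^\top W).$$
Also $\mathbb E_tg=H(b-\beta)$. A critical point of $\mathcal L$ has $\beta=b$ or $a=0$, so the only critical values are $\min\mathcal L$ and $\mathcal L(0)$.

### B.1 Stability

Let $V_1=\mathcal L$ and $V_2=\|\Delta\|_F^2=\|M\|_F^2+\alpha^2-2|\beta|^2$. Their joint sublevel sets are compact. We have
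$$\langle\Delta,\Delta_+-\Delta\rangle=\eta^2\big(|g|^2|\beta|^2+(g\cdot\beta)^2-\alpha^2|g|^2-|Mg|^2\big).$$
By (3.1), its conditional mean is at most $\eta^2(2|\beta|^2\mathbb E_t|g|^2-c_0V_2)$.

Take $v_1>\max(\mathcal L(Z_0),\mathcal L(0))$. Then take $v_2>V_2(Z_0)$ so large that this mean is at most $-\eta^2$ when $V_1\le v_1+2$ and $V_2\ge v_2$. Let $\mathcal K=\{V_1\le v_1+2,\ V_2\le v_2+2\}$. For small $\eta_0$, on $\mathcal K$ we have $\eta|g|<1$, and the increments of $V_i$ are $O(\eta^i)$. Their conditional mean is at most $-c_1\eta^i$ when $V_i\ge v_i$. For $i=1$ this holds because no critical value exceeds $\mathcal L(0)$.

To leave $\mathcal K$, some $V_i$ must climb from $[v_i,v_i+1]$ at a time $s$ to above $v_i+2$, with the iterates remaining in $\mathcal K\cap\{V_i\ge v_i\}$ until then. During this climb, $\exp(c_2V_i/\eta_s^i)$ is a supermartingale for a small constant $c_2$. Therefore
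$$\mathbb P(\mathcal E^c)\le\sum_{i=1,2}\sum_{s\ge0}e^{-c_2/\eta_s^i}\to0\quad\text{as }\eta_0\to0 .$$

### B.2 Convergence of the predictor

On $\mathcal E$, the matrices $G_t$ are invertible. They are bounded because $Z_0$ has a right inverse.

Stop when $\|Z_t\|$ exceeds an arbitrary integer, and apply Lemma A.2 with $j=1$ and $A_t=J(\mathbb E_tg_t)$. It follows that on $\mathcal E$ the interpolated iterates form an asymptotic pseudotrajectory of gradient flow. By (F1) and (F3), $\beta_t\to b$ or $\beta_t\to0$. In the second case $G_{t_{k+1}}G_{t_k}^{-1}\to e^{J(Hb)}$, whose spectral radius is $e^{|Hb|}>1$. This contradicts Lemma A.3.

### B.3 Proof of Proposition 5.1(a)

**Localization.** For integers $R,t_0$, stop at the first $t\ge t_0$ at which $\|Z_t\|>R$ or $|\beta_t-b|$ exceeds a small constant depending on $R$. By B.2, almost every run in $\mathcal E$ is never stopped for some $(R,t_0)$. All estimates below are before stopping. There $K\succeq(|\beta|^2/R^2)I$ is uniformly positive definite.

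**Moments.** The increment of $V=(\beta-b)^\top H(\beta-b)$ is $O(\eta\sqrt V+\eta^2)$, with conditional mean at most $-c_1\eta V+O(\eta^2)$. For integers $s\ge2$ and large $t$, Taylor's formula and Young's inequality give
$$\mathbb E_tV_+^s\le(1-c_2\eta)V^s+O(\eta^{s+1}).$$
Since $\eta_t/\eta_{t+1}=1+o(\eta_t)$, induction shows that $z=K^{-1}(\beta-b)$ has all $L^s$ norms $O(\eta^{1/2})$.

Write $\simeq$ for equality up to a martingale difference of size $O(\eta|z|+\eta^2)$ and a remainder of size $O(\eta|z|^3+\eta^2|z|+\eta^3)$. These errors satisfy the assumptions of Lemma A.2 with $j=2$. As $\mathbb E_tg=-HKz$ and $\mathbb E_tgg^\top=C+O(|z|)$,
$$\eta gz^\top\simeq-\eta HKzz^\top,\qquad\eta^2gg^\top\simeq\eta^2C.$$
Moreover, a term that is linear in $g$, with adapted coefficients of size $O(\eta|z|^2)$, is $\simeq0$.

**First correction.** We have $K_+=K+\eta(g\beta^\top+\beta g^\top+2(g\cdot\beta)I)+O(\eta^2)$. Hence $z_+=z+\eta g+\rho$, where
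$$K\rho=-\eta\big(gz^\top+2zg^\top+(g\cdot z)I\big)\beta-\eta^2\big(2gg^\top+|g|^2I\big)\beta+O(\eta^2|z|+\eta^3).$$
Using $J(z)J(g)=\operatorname{diag}(zg^\top,z\cdot g)$, we obtain
$$\begin{aligned}(I-J(z_+))(I+\eta J(g))(I-J(z))^{-1}&\simeq I-J(\rho)-\eta J(z)J(g)-\eta^2J(g)^2\\&\simeq I+\eta\,\mathcal A(HKzz^\top)+\eta^2\mathcal B,\end{aligned}\tag{B.1}$$
where
$$\mathcal A(X)=\operatorname{diag}(X^\top,\operatorname{tr}X)-J\big(K^{-1}(X+2X^\top+(\operatorname{tr}X)I)\beta\big),$$
$$\mathcal B=-\operatorname{diag}(C,2c)+J\big(2K^{-1}(C+cI)\beta\big).$$

**Second correction.** Let $\mathcal S(P)=HKP+PKH$. Then
$$z_+z_+^\top-zz^\top\simeq-\eta\,\mathcal S(zz^\top)+\eta^2C.$$
Put $Q=\mathcal A(HK\mathcal S^{-1}(zz^\top))$. This is quadratic in $z$. Its coefficients are smooth in $Z$, so in one step they change by $\eta$ times a linear function of $g$, plus $O(\eta^2)$. By (5.2),
$$Q_+-Q\simeq-\eta\,\mathcal A(HKzz^\top)+\eta^2\mathcal A(F).$$

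Let $\Psi=(I+Q)(I-J(z))$, which is invertible by the localization. The left side of (B.1) is $I+O(\eta|z|+\eta^2)$, and $Q_+=O((|z|+\eta)^2)$. So the cross terms are $\simeq0$, and
$$\Psi_+(I+\eta J(g))\Psi^{-1}\simeq I+\eta^2(\mathcal A(F)+\mathcal B)\simeq I+\eta^2L(K).$$
The last step uses $F+F^\top=C$, $\operatorname{tr}F=c$ and $\beta=b+O(|z|)$. Products of the left side telescope, and $\Psi_t\to I$. Lemma A.2 proves (a).

Since $\operatorname{tr}L=-2c<0$, part (a) gives $\det G_t\to0$. Hence $\sigma_{p+1}(Z_t)\to0$.

### B.4 Proof of Proposition 5.1(b)

Let $\Sigma=\operatorname{diag}(I_p,-1)$. Then
$$(I+\eta J(g))\Sigma(I+\eta J(g))=\operatorname{diag}(I-\eta^2gg^\top,\ \eta^2|g|^2-1)\succeq(1-\eta^2|g|^2)\Sigma .$$
So $\zeta_t=G_t^{-\top}e_{p+1}$ satisfies $\zeta_t^\top\Sigma\zeta_t\le-1/\det G_t$. We can therefore write $\zeta_t=\theta_t(-\nu_t,1)$ with $|\nu_t|<1$ and $|\theta_t|\to\infty$. From $Z_t^\top\zeta_t=a_0$ we get $a_t-W_t^\top\nu_t\to0$. Thus $\Lambda\subset\mathcal X$ and $\alpha_t-b\cdot\nu_t\to0$.

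The first $p$ columns of $G_t$ are orthogonal to $\zeta_t$. They consequently have the form $\begin{bmatrix}I\\\nu_t^\top\end{bmatrix}P_t$, with $P_t$ bounded and invertible. For a matrix of this form, the equation $U'=LU$ is equivalent to
$$P'=AP,\qquad\nu'=\lambda-c\nu-A^\top\nu .$$
Apply (a) to $\begin{bmatrix}I\\\nu_t^\top\end{bmatrix}$, and note that $Z_t=\begin{bmatrix}I\\\nu_t^\top\end{bmatrix}W_t+o(1)$. The window products and their inverses are bounded, and $|\nu_{t'}|<1$, so these coordinates are uniformly nonsingular. Gronwall's lemma shows that $(M_t,\nu_t)$, interpolated on the slow clock, is an asymptotic pseudotrajectory of (5.3). By (F1), $\Lambda$ is ICT.

The same comparison shows that on each unit window $\log|\det P_t|$ changes by $\int\operatorname{tr}A+o(1)$. As $P_t$ is bounded, the time averages of $\operatorname{tr}A$ have nonpositive upper limit. Take any weak limit $\mu$ of the empirical measures of the path. It is supported on $\Lambda$, invariant by the pseudotrajectory property, and satisfies $\int\operatorname{tr}A\,d\mu\le0$. ∎

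### B.5 The case where $C$ is a multiple of $H$

Here $L=J(\lambda)-\mathcal D$ is symmetric, with $\mathcal D=\operatorname{diag}(C/2,c)$. The off-diagonal block of $N'$ vanishes, so
$$(\operatorname{tr}\mathcal DN)'=-\operatorname{tr}(LN')=-2\operatorname{tr}(LNL)\le0,$$
with equality only if $LN=0$. The leading $p\times p$ block of $L$ is negative definite, so $\dim\ker L\le1$. Equality therefore forces $M=bb^\top/\alpha$, and (5.4) gives $\alpha=\alpha_*$. Call this matrix $N_*$.

By LaSalle's principle, $N\to N_*$ in both time directions along every orbit in $\Lambda$. The monotone function $\operatorname{tr}\mathcal DN$ is thus constant, and $N=N_*$ on $\Lambda$. This completes Theorem 4.1. ∎

## C Proof of Theorem 4.2

### C.1 Proof of Proposition 5.2

**Coordinates.** Write $\nu=\alpha(1,\ell)$, where $0<\alpha\le1$. The constraint $M\nu=e_1$ means
$$M=\begin{bmatrix}\alpha^{-1}+\ell^\top B\ell&-\ell^\top B\\-B\ell&B\end{bmatrix}.$$
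In this subsection set
$$T=\alpha(B+\alpha I)^{-1},\quad\hat\ell=(I-T)\ell,\quad f=\varepsilon u-\tfrac12\hat\ell,\quad d=\varepsilon u-\hat\ell,\quad s=(1,\hat\ell).$$
Then $Ks=\alpha^{-1}\big(1+\alpha^2(1+\ell\cdot\hat\ell)\big)e_1$. Let $E$ solve (5.1) for $(B+\alpha I,D,dd^\top)$, and put $F_\perp=E+\frac12\varepsilon^2\delta D$. We claim that
$$F=(\tfrac12,f)\,s^\top+\operatorname{diag}(0,F_\perp).$$
The first condition in (5.1) follows from $f\hat\ell^\top+\hat\ell f^\top=\varepsilon^2uu^\top-dd^\top$. The second follows from $s^\top KH=0$ and the symmetry of $F_\perp(B+\alpha I)D$.

Take the inner product of $K\lambda=(F+cI)e_1$ with $s$, and then use its last $p-1$ rows. This gives
$$\lambda=\big(\alpha\chi,\ \alpha\chi\hat\ell+Tf/\alpha\big),\qquad\chi=\frac{\frac12+c+\hat\ell\cdot f}{1+\alpha^2(1+\ell\cdot\hat\ell)}.\tag{C.1}$$
Substituting into (5.3) and (5.4), with $BT\ell=\alpha\hat\ell$, yields
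$$\begin{aligned}\alpha'&=2\alpha(\chi-c),\\\ell'&=F_\perp^\top\ell-(\tfrac12+\chi+\ell\cdot f)T\ell+\alpha^{-2}Tf,\\B'&=A_\perp B+BA_\perp^\top,\qquad A_\perp=f(T\ell)^\top-F_\perp .\end{aligned}\tag{C.2}$$
By (5.2), $E(B+\alpha I)=DY$ with $Y\succeq0$. The last equation can thus be written as
$$B'=\varepsilon^2\alpha uu^\top-DY-YD-\tfrac12\varepsilon^2\delta(DB+BD),\tag{C.3}$$
where $2\operatorname{tr}(DY)=d^\top(B+\alpha I)d$. Finally, $\det M=\det B/\alpha$ gives
$$\operatorname{tr}A=\operatorname{tr}A_\perp-\tfrac12(\log\alpha)',\tag{C.4}$$
first for $B\succ0$ and then everywhere by continuity.

**Uniform bounds.** Consider a compact invariant set with $0<\varepsilon\le1$. By (C.3), $(\operatorname{tr}B)'\le\varepsilon^2(|u|^2-\delta\operatorname{tr}B)$, so $\operatorname{tr}B\le|u|^2/\delta$. Next,
$$\operatorname{tr}(CM)\ge v^\top Mv\ge\tfrac12M_{11}-\varepsilon^2u^\top Bu,$$
so (5.4) bounds $\operatorname{tr}M$ independently of $\varepsilon$. Also $\alpha\ge1/M_{11}$ and $|\ell|\le1/\alpha$. All these sets therefore lie in one compact subset of $\mathcal X$. Their limit points as $\varepsilon\to0$ lie on complete orbits, within that subset, of the system with $\varepsilon=0$.

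**The system with $\varepsilon=0$.** Here $c=\frac12$ and $(\operatorname{tr}B)'=-\hat\ell^\top(B+\alpha I)\hat\ell$. So $\hat\ell=0$ on the backward limit set of such an orbit. On that set (C.2) reduces to
$$\alpha'=\alpha\frac{1-\alpha^2}{1+\alpha^2},\qquad\ell'=-(\tfrac12+\chi)\ell,\qquad\chi=\frac1{1+\alpha^2}.$$
Compactness and invariance force $\alpha=1$ and $\ell=0$ there.

Near these values, uniformly for bounded $B$, the linear parts of (C.2) are $\alpha'=-(\alpha-1)$ and $\ell'=-\frac12T(3I-T)\ell$. Hence $(\alpha-1)^2+|\ell|^2$ is nonincreasing whenever it is small. It tends to zero in backward time, so it vanishes on the whole orbit.

**Small $\varepsilon$.** We have shown that $\alpha\to1$ and $\ell\to0$ uniformly on $\Lambda_k$. This gives $M-\operatorname{diag}(1,B)\to0$. With $\psi=\psi(B)$ as in Section 5, (C.2) now reads
$$\ell'=-\tfrac12T(3I-T)(\ell-\varepsilon\psi)+o(|\ell|+\varepsilon).$$
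The matrix $T(3I-T)$ is uniformly positive definite, so $\ell=O(\varepsilon)$ on complete orbits. Then $A_\perp$, $B'$ and $\psi'$ are $O(\varepsilon^2)$. Applying the same estimate to $\ell-\varepsilon\psi$ gives $\ell=\varepsilon\psi+o(\varepsilon)$. Consequently
$$f=\varepsilon\psi+o(\varepsilon),\qquad d=\tfrac\varepsilon2(I+T)\psi+o(\varepsilon),\qquad A_\perp=\varepsilon^2R_\delta(B)+o(\varepsilon^2).$$
By (C.4), $\operatorname{tr}A$ and $\operatorname{tr}A_\perp$ have the same integral against invariant measures. Rescale time by $\varepsilon^2$ and apply Lemma A.1 with $\Gamma_k=\varepsilon_k^{-2}\operatorname{tr}A_\perp$. ∎

### C.2 Proof of Proposition 5.3

We return to the notation of Section 5. There $u+d=2\psi$, $u-d=(I-T)\psi$ and $TB=I-T$. Writing $E(I+B)=DY$ with $Y\succeq0$, equation (5.6) becomes
$$B'=uu^\top-DY-YD-\tfrac\delta2(DB+BD).\tag{C.5}$$

**Reduction to $\delta=0$.** For $h(m)=(m-m_*)_+^2$, (5.7) gives $(\operatorname{tr}h(B))'\le-2\delta\operatorname{tr}h(B)$. For $j>q$, (C.5) gives $B_{jj}'\le-\delta B_{jj}$. So for $\delta>0$ every compact invariant set lies in $\{0\preceq B\preceq B_*\}$. This settles $q=0$.

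By Lemma A.1, it remains to show that for $\delta=0$ an admissible set $\Lambda$ in this region equals $\{B_*\}$. There $\psi$, $d$, $E$ and $Y$ are supported on the first $q$ coordinates, to which we now restrict.

**Ergodic measures.** Let $\mu$ be an ergodic invariant probability on $\Lambda$. By (5.7),
$$(\operatorname{tr}B^k)'=k\,u^\top B^k\varphi(B)u .$$
The matrix $B\varphi(B)$ is positive semidefinite, so averaging the case $k=1$ gives
$$B\varphi(B)u=0\quad\text{on }\operatorname{supp}\mu.\tag{C.6}$$
All the traces are then conserved there. By ergodicity, the spectrum of $B$ is constant on the support.

Let $m$ be an eigenvalue and $\Pi$ its spectral projector, which is a fixed polynomial in $B$. We claim that $\Pi u$ does not vanish identically on the support.

Suppose that it does. Then $\Pi d=0$ and $E^\top\Pi=-E\Pi$, so (C.5) gives $B'\Pi=(B-mI)E\Pi$. Differentiating $(B-mI)\Pi=0$ yields $(I-\Pi)\Pi'=-(I-\Pi)E\Pi$. The derivative of an orthogonal projector is symmetric with zero diagonal blocks, and $\Pi(E+E^\top)\Pi=0$. Hence
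$$\Pi'=-E\Pi-\Pi E^\top,\qquad\text{where }E\Pi=\frac{DY\Pi}{1+m}.$$
It follows that
$$(\operatorname{tr}D^{-1}\Pi)'=-\frac{2}{1+m}\operatorname{tr}(Y\Pi).$$
Averaging and using $Y\succeq0$ gives $Y\Pi=0$ on the support. Thus $\Pi'=0$, and $\Pi$ is a constant matrix by ergodicity. So $\bar Y=\int Y\,d\mu$ is singular.

But averaging (C.5) gives $D\bar Y+\bar YD=uu^\top$, that is, $\bar Y_{ij}=1/(i+j)$. This is the Gram matrix of the linearly independent functions $s\mapsto e^{-js}$, $1\le j\le q$, in $L^2(0,\infty)$. It is positive definite, and the contradiction proves the claim.

By the claim and (C.6), every eigenvalue is $0$ or $m_*$. As $\varphi(0)=1$, (5.7) gives $2\operatorname{tr}R_0=|\Pi_0u|^2$, where $\Pi_0$ projects onto $\ker B$. Using the claim again,
$$\int\operatorname{tr}R_0\,d\mu>0\quad\text{unless }\mu\text{ is the point mass at }B_*.$$
Admissibility and ergodic decomposition now imply $B_*\in\Lambda$.

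**Attraction.** Start an orbit in $\Lambda$ with $\operatorname{tr}B\ge qm_*-1$. Its trace is nondecreasing, and so is constant on its forward limit set. That set carries an ergodic measure, so the constant is a multiple of $m_*$. It must be $qm_*$, which forces $B\to B_*$. By Dini's theorem the convergence is uniform over these starting points. Hence $\{B_*\}$ is an attractor in $\Lambda$, and (F2) gives $\Lambda=\{B_*\}$. ∎

### C.3 Completion of the proof

**Choice of parameters.** We may assume $\kappa<\frac14$. Let $M_*=\operatorname{diag}(1,B_*)$. Choose $\delta$ by Proposition 5.3, and then $\varepsilon$ by Proposition 5.2, so that $\|M-M_*\|\le\kappa/2$ on all admissible sets of (5.5). Let $\mathcal U$ be the closure of their union.

**Perturbation of the data.** The matrix $C$ in (5.5) is positive definite. For nearby triples $(H,C,b)$ with $H\succ0$, equation (5.4) and $\alpha\le|b|$ show that on compact invariant sets
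$$\operatorname{tr}M\le|b|\Big(1+\frac{2c}{\lambda_{\min}(C)}\Big),\qquad\alpha\ge\frac{|b|^2}{\|M\|}.$$
The vector field is smooth in the triple at (5.5), since that $H$ has rank $p-1$. So Lemma A.1 applies. For triples close enough to (5.5), all admissible sets lie in any prescribed neighbourhood of $\mathcal U$. In particular $\|M-M_*\|\le\kappa$ on them, and $\operatorname{rank}M\ge r$.

**Exact rank.** Suppose $r<p$. By (C.3), $B_{jj}=0$ on $\mathcal U$ for $j>q$. So on $\mathcal U$ the kernel of $M$ is spanned by the last $p-r$ coordinates, and by (C.1) these coordinates of $\lambda$ vanish. For a unit vector $\zeta$ in this kernel,
$$2\zeta^\top A\zeta=-\zeta^\top C\zeta\le-\varepsilon^2\delta .$$
Let $h$ be the sum of the $p-r$ smallest eigenvalues of $M$. They are separated from the others, so $h$ is smooth. By continuity of the corresponding eigenspace, $h'\le-\frac12\varepsilon^2\delta h$ on the admissible sets of all sufficiently close triples. Therefore $h=0$, and $\operatorname{rank}N=\operatorname{rank}M=r$ on these sets.

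**Realization by datasets.** Every triple with $H,C\succ0$ comes from a dataset of size $n$. To see this, diagonalize $H^{-1/2}CH^{-1/2}=\sum_{i\le p}s_i^2o_io_i^\top$. Use each input $x_i=\sqrt{n/2}\,H^{1/2}o_i$ twice, with labels $x_i\cdot b\pm s_i$, and set the remaining points to zero.

The triple depends continuously on the data, and regular datasets are open and dense. Our open set of triples thus has a nonempty open set of regular datasets in its preimage. On these datasets, Proposition 5.1(b) gives Theorem 4.2. ∎

## D Proof of Theorem 6.1

Suppose $\sigma_2(W_t)\to0$ on a run satisfying Proposition 5.1. Then $M=bb^\top/\alpha$ on $\Lambda$, and (5.4) becomes
$$(1+|b|^2/\alpha^2)\,\alpha'=2c(\alpha_*^2-\alpha^2)/\alpha .$$
The only complete solution confined to a compact subset of $(0,\infty)$ is $\alpha\equiv\alpha_*$. Hence $L(K_t)\to L_*$, and the products over unit windows converge to $e^{L_*}$. By Lemma A.3, $L_*$ has no eigenvalue with positive real part. This proves the test of Section 6.

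Now take $0<\varepsilon<\min(1,\kappa)$ and
$$H=I+\varepsilon(e_1e_2^\top+e_2e_1^\top),\qquad C=vv^\top,\qquad v=e_1+\varepsilon e_2,\qquad b=e_1 .$$
Then $2c=\alpha_*^{-2}=1+\varepsilon^2$ and $K=\alpha_*\operatorname{diag}(2+\varepsilon^2,1,\dots,1)$. Solving (5.1) gives
$$F=\tfrac12vv^\top+\omega(e_2e_1^\top-e_1e_2^\top),\qquad\omega=\frac{\varepsilon(1-\varepsilon^2)}{2(3+\varepsilon^2)}>0 .$$
Moreover $\lambda=Fb/\alpha_*$, and $L_*$ annihilates $(b,\alpha_*)$.

The matrix $L_*$ is supported on the coordinates $1,2,p+1$. One eigenvalue of this block is zero. The product of the other two is the sum of its principal $2\times2$ minors:
$$\omega^2+c^2-|\lambda|^2=-(1+\varepsilon^2)\varepsilon\omega-\varepsilon^2\omega^2<0 .$$
So $L_*$ has a positive eigenvalue. An eigenvalue with positive real part persists for all nearby triples, including those with $C\succ0$. The realization argument of C.3 gives the required open set of datasets. ∎
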